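# The cost of making noiseless nearest neighbor classification consistent under selective sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose labels are noiseless, and we may add queries to an arbitrary selective sampling strategy in order to make the 1-nearest neighbor classifier on all queried points consistent. How many must be added if nothing is assumed about the class boundary? In $\mathbb R^d$ with any norm, and with distance ties resolved in favor of recent points, we show that the threshold is $\kappa$ extra queries per original query, where $\kappa$ is the strict kissing number of the norm. The threshold is 2 for Euclidean data with a density. If the extra queries are chosen without looking at labels, no constant suffices.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent draws from a distribution $\mu$ on $\mathbb R^d$, labeled by a measurable function $f:\mathbb R^d\to\{0,1\}$. If all labels are revealed, the expected error of the 1-nearest neighbor (1-NN) classifier tends to zero, whatever $\mu$ and $f$ are (Stone, 1977; Devroye, 1981).

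A selective sampling strategy buys only some of the labels, and this guarantee can be lost. Dasgupta (2012) asked whether it can be restored by a generic augmentation, and found a very cheap one: query the $n$th label with probability at least $1/n$. This adds about $\log n$ queries to any strategy. His proof, however, needs an assumption that the classical theory does not:

(A1) Almost every point is the center of a ball of positive mass on which $f$ is constant.

In this paper we determine the cost of augmentation without (A1).

To see the difficulty, scatter $m$ tiny intervals of label 1 evenly over $[0,1]$, and let a strategy query one point in each. The 1-NN classifier then predicts 1 nearly everywhere. Undoing this takes a query on each side of almost every interval, so about $2m$ in all. Since the intervals have little total length, the trick can be repeated at infinitely many scales.

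In higher dimension a point can have many more than two "sides". The right count is the *strict kissing number* $\kappa$ of the norm: the largest number of unit vectors whose pairwise distances all exceed 1. For the Euclidean norm in dimensions 1, 2 and 3, it is 2, 5 and 12. For the sup norm it is $2^d$, and for every norm it is exponential in $d$ (Swanepoel, 2017, Section 2.3).

Suppose the original strategy has made $M_n$ queries by time $n$. We first show that for $c<\kappa$ and any fixed $g(n)=o(n)$, adding $cM_n+g(n)$ queries cannot guarantee consistency, even with full knowledge of $\mu$ and $f$ (Theorem 1). This also holds for $k_n$-NN with any $k_n=o(n)$. In particular, neither of Dasgupta's consistency theorems survives the removal of its regularity assumption (Corollary 2).

We then give a matching scheme for 1-NN. For any $c>\kappa$ and any $g(n)\to\infty$, it adds at most $cM_n+g(n)$ queries and drives the error to zero almost surely, for all strategies, all $\mu$ and all $f$ (Theorem 3). It works online and knows nothing about the distribution.

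The exponential cost is due to singular distributions. If the norm is Euclidean and $\mu$ has a density, the threshold for 1-NN is 2 in every dimension (Theorem 10).

Finally, these schemes make a small but essential use of the labels. If the added queries ignore labels, as random exploration does, then no constant $c$ works for 1-NN, although any factor growing to infinity does (Theorem 11).

Throughout, the classifier must use every purchased label; otherwise it could simply discard the work of the original strategy. Our upper bounds cover only 1-NN with noiseless labels, and we do not decide what happens when $c$ equals the threshold.

### Related work

The closest results are those of Dasgupta (2012) and of Goetz and Tewari (2019), who extend his augmentation to weighted averaging rules. Both assume (A1) in the noiseless case. Their counterexamples to random exploration depend on label noise, and do not rule out other ways of adding queries. Dasgupta and So (2024) prove online consistency of 1-NN for all measurable labelings in doubling spaces, and Bhattacharjee et al. (2025) treat $k_n$-NN with noise. These two papers require the sampling process to be uniformly absolutely continuous, which the queries of an arbitrary strategy need not be. That 1-NN can be misled by a process visiting a small dense set is known from online learning; see Blanchard (2022).

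We use several existing ideas. Lemma 4 is a form of the cone argument of Stone (1977) and Devroye et al. (1994). The greedy procedure of Lemma 6 is modeled on degree bounds for relative neighborhood graphs and minimum spanning trees (Toussaint, 1980; Robins and Salowe, 1995), and we run it online by the familiar secretary rule. The same point configurations underlie Nagata dimension (Collins et al., 2020). Black and So (2026) use a greedy covering of Voronoi cells, and a kissing configuration around a center, to determine up to constants the cost of a different task: recovering a hidden point set from a nearest neighbor oracle.

## 2. Preliminaries

Fix a norm on $\mathbb R^d$, and let $B(x,\rho)$ denote a closed ball. A *noiseless distribution* is a pair $(\mu,f)$ with $f$ Borel; the label of $X_n$ is $f(X_n)$.

At time $n$, a *base strategy* sees $X_n$ and decides whether to query its label. If it declines, an *augmenter* may query it instead. Both may be randomized and may use the entire past. Either is called *label-blind* if it never uses the labels. Let $M_n$ and $A_n$ be their respective numbers of queries up to time $n$, and let $Q_n$ be the multiset of all queried points.

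The $k$-NN classifier $T_n$ takes a majority vote over the $k$ nearest points of $Q_n$, or over all of $Q_n$ if it has fewer than $k$ points. Following Dasgupta (2012), distance ties go to the more recent point and tied votes are settled by a fair coin. The risk of $T_n$ on a fresh point is $R_n$. Outside Section 3 we take $k=1$. The *cell* of a point of $Q_n$ is the set of $x$ that have it as nearest neighbor.

An augmenter is *consistent* on a class of distributions if $\mathbb ER_n\to0$ for every base strategy and every distribution in the class. It is *strongly consistent* if $R_n\to0$ almost surely. It has *overhead* $c\ge0$ if there is a nonnegative $g(n)=o(n)$, depending only on the augmenter, such that for every base strategy and every distribution in the class,
$$\mathbb EA_n\le c\,\mathbb EM_n+g(n)\quad\text{for all large }n.\tag{1}$$
Thus under (A1), overhead 0 is enough.

We need one geometric inequality. Write $\hat y=y/\|y\|$. If $0<\|y'\|\le\|y\|$, then $y-y'=(\|y\|-\|y'\|)\hat y+\|y'\|(\hat y-\hat y')$, so
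$$\|y-y'\|\le\|y\|+\|y'\|\big(\|\hat y-\hat y'\|-1\big).\tag{2}$$
Consequently, a family of vectors satisfying
$$\|y_i-y_j\|>\max(\|y_i\|,\|y_j\|)\quad\text{for all }i\ne j\tag{3}$$
has at most $\kappa$ members. Indeed, if it has two or more, then none is zero, and by (2) their normalizations are more than 1 apart.

## 3. A lower bound

### 3.1. Result

**Theorem 1** *Fix a norm on $\mathbb R^d$, a number $0<\delta<1$, a nonnegative $g(n)=o(n)$, and positive integers $k_n=o(n)$. There exist a noiseless distribution and a deterministic label-blind base strategy with the following property. For any $c\geq 0$ and any way of adding queries that satisfies (1), the $k_n$-NN classifier has*
$$\limsup_n\mathbb ER_n\ge\frac{1-\delta}{2}\Big(1-\frac c\kappa\Big).$$
*If all $k_n$ are odd, the factor $1/2$ can be dropped. The added queries may depend on the distribution, the base strategy and the future of the stream.*

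Dasgupta's requirement (R1) asks that the $n$th label be queried with conditional probability at least $a_n$. His (R2) asks this of the labels used by the classifier, and also that those labels not influence the sampling.

**Corollary 2** *Let $a_n\in[0,1]$ satisfy $a_1+\cdots+a_n=o(n)$, let $k_n=o(n)$ be odd, and let $0<\delta<1$. There are a noiseless distribution on the line and a strategy meeting both (R1) and (R2) for which $k_n$-NN has $\limsup_n\mathbb ER_n\ge1-\delta$.*

**Proof** Apply Theorem 1 with $c=0$ and $g(n)=a_1+\cdots+a_n$. Add queries by independent coin flips of bias $a_n$, and give every label to the classifier. No decision depends on a label. ■

The rest of this section proves Theorem 1.

### 3.2. The distribution

Take unit vectors $v_1,\ldots,v_\kappa$ and $0<\tau<1/4$ such that all pairwise distances exceed $1+4\tau$. A *gadget* consists of a *hub* $B(0,\tau)$ and $\kappa$ *leaves* $B(v_i,\tau)$, inside a *frame* $B(0,3)$. The hub and leaves are pairwise disjoint. A point of a leaf is within $1+2\tau$ of every point of the hub. It is farther than this from the other leaves and from the exterior of the frame.

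Start with $N_0=1$ gadget at level 0. Level $\ell\ge1$ has $N_\ell$ scaled and translated gadgets, where $N_\ell$ is a multiple of $\kappa N_{\ell-1}$ to be chosen below. They are shared equally among the leaves of level $\ell-1$, and are small enough that their frames are disjoint and lie inside those leaves.

Let $C$ be the set of points that lie in a leaf at every level. Let $\nu$ be the probability measure on $C$ that gives equal mass to all leaves of the same level. For $\ell\ge1$, let $\nu_\ell$ pick a level-$\ell$ hub uniformly and then a uniform point in it. Put
$$\mu=(1-\delta)\nu+\delta\sum_{\ell\ge1}2^{-\ell}\nu_\ell,$$
and let $f$ be 1 on the hubs and 0 elsewhere. In particular $f=0$ on $C$.

Within any frame, $\mu$ is carried by the hub and leaves of that gadget. So the following holds almost surely.

(G) If $x$ lies in a leaf $L$ with hub $H$, then every data point in $H$ is strictly closer to $x$ than every data point outside $L\cup H$.

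### 3.3. The base strategy

Set $n_0=0$ and $\beta_\ell=\delta8^{-\ell}$. Given $n_{\ell-1}$ and $N_{\ell-1}$, choose $n_\ell>2n_{\ell-1}$ so large that, with $j_\ell=\lceil k_{n_\ell}/2\rceil$,
$$\beta_\ell n_\ell\ge\max\big\{\kappa N_{\ell-1}j_\ell,\ 2\ell\,(g(n_\ell)+n_{\ell-1})\big\}.$$
This is possible because $k_n$ and $g(n)$ are $o(n)$. Let $N_\ell$ be the largest multiple of $\kappa N_{\ell-1}$ with $N_\ell j_\ell\le\beta_\ell n_\ell$, and write $m_\ell=N_\ell j_\ell$. Then
$$m_\ell\ge\beta_\ell n_\ell/2\ge\ell\,(g(n_\ell)+n_{\ell-1}).\tag{4}$$
The base strategy is:

(S) At times $n_{\ell-1}<n\le n_\ell$, query the first $j_\ell$ points that fall in each level-$\ell$ hub, and nothing else.

### 3.4. Analysis

Fix $\ell$, and abbreviate $j=j_\ell$ and $k=k_{n_\ell}$. The number of points falling in a given level-$\ell$ hub during $(n_{\ell-1},n_\ell]$ is binomial, with mean at least
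$$\frac{n_\ell}2\cdot\frac{\delta2^{-\ell}}{N_\ell}\ge\frac{4^\ell j}{2}\ge2j.$$
By Chebyshev's inequality, it is less than $j$ with probability at most $8\cdot4^{-\ell}$.

Call a level-$\ell$ leaf *lost* if, at time $n_\ell$, its hub contains at least $j$ queried points and the leaf contains fewer than $j$. Up to this time the base strategy has made no query in a level-$\ell$ leaf. So at most $A_{n_\ell}/j$ of the $\kappa N_\ell$ leaves contain $j$ or more queried points, and the expected fraction of lost leaves is at least
$$1-8\cdot4^{-\ell}-\frac{\mathbb EA_{n_\ell}}{\kappa m_\ell}.$$
Since $M_{n_\ell}\le m_\ell+n_{\ell-1}$, inequalities (1) and (4) show that this is at least $1-c/\kappa-o(1)$.

Now let $x\in C$ lie in a lost leaf $L$ with hub $H$. By (G), either the voters for $x$ include all queried points of $H$, or they are $k$ points of $L\cup H$. In the second case at least $k-(j-1)\ge j$ of them are in $H$. Either way, at least $k/2$ votes go to label 1. So $x$ is misclassified with probability at least $1/2$, and with certainty if $k$ is odd. The leaves divide the mass $1-\delta$ of $C$ equally, and Theorem 1 follows. ■

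## 4. A matching upper bound

### 4.1. Result and analysis outline

**Theorem 3** *Fix a norm on $\mathbb R^d$, a number $\theta>0$ and a nonnegative $g(n)\to\infty$. There is a deterministic augmenter that is strongly consistent for 1-NN on all noiseless distributions, and that always satisfies*
$$A_n\le(\kappa+\theta)M_n+g(n)\quad\text{for all }n.$$

The plan is to surround the points queried by the base strategy with at most $\kappa$ *shields* each, which take over nearly all of their cells. A small number of random queries limits the influence of any points that escape.

The danger is that the shields, being close to misleading points, may be misleading themselves. We therefore select them from short stretches of the stream. The stretches must be long enough to contain good shields, yet short enough to contain few misleading points in total. The safe length depends on $f$, and the augmenter increases it only when the labels certify that it may.

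We develop these three ingredients in turn. Lemmas 4, 5 and 7 are proved in the appendix.

### 4.2. The influence of a few points

Partition the unit sphere into a finite number $\gamma$ of Borel sets of diameter less than 1. Let $\mu_0$ be $\mu$ with its atoms removed. For $0<a<1$, define
$$\rho_a(x)=\inf\{\rho\ge0:\mu(B(x,\rho))\ge a\}.$$

**Lemma 4** *Let $Z_1,Z_2,\ldots$ be i.i.d. from $\mu$. Almost surely, for all large $r$ and all integers $1\le t\le r^{1/5}$:*

*(a) $\mu_0\{x:\min_{i\le r}\|x-Z_i\|>\rho_{t/r}(x)\}\le2/t$.*

*(b) In any finite multiset containing $Z_1,\ldots,Z_r$, the cells of any $s$ points have total $\mu_0$-mass at most $2/t+\gamma ts/r$.*

Atoms cause no trouble. If an infinite i.i.d. sequence is queried, then almost surely each atom is eventually queried, and is classified correctly from then on. It therefore suffices to show that $\mu_0\{T_n\ne f\}\to0$.

### 4.3. Shields

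A *pass* takes positive integers $b,J$ and measurable *scores* $\sigma_1,\ldots,\sigma_b:\mathbb R^d\to[0,\infty]$. It has two steps.

- Watch the next $J^2b$ points. Let $\lambda_i$ be the least value of $\sigma_i$ among them.
- Watch $J^3b$ further points. For each $i$ with $\lambda_i<\infty$, query the first of these with $\sigma_i\le\lambda_i$, if there is one. This is the *shield* for $i$.

A pass makes at most $b$ queries. Index $i$ is *spoiled* if $\mu\{\sigma_i<\lambda_i\}>1/(Jb)$, or if $\lambda_i<\infty$ and no shield is found.

**Lemma 5** *Suppose the indices are partitioned into groups, and each point of $\mathbb R^d$ has a finite score for members of at most $\Delta$ groups. With probability at least $1-\exp(-b/(4\Delta^2J^5))$, at most $3b/J$ groups contain a spoiled index.*

To shield a batch $p_1,\ldots,p_b$ of queried points, start with $W_i$ equal to the cell of $p_i$ within the batch. Run $\kappa$ passes, with $\sigma_i(x)=\|x-p_i\|$ on the current $W_i$ and $\sigma_i=\infty$ elsewhere. If a pass finds a shield $z$ for $i$, replace $W_i$ by
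$$\{x\in W_i:\ \|x-p_i\|\ge\lambda_i\ \text{ and }\ \|x-z\|>\|x-p_i\|\}.$$
Otherwise replace $W_i$ by the empty set. The $W_i$ are always disjoint, so Lemma 5 applies with singleton groups and $\Delta=1$.

**Lemma 6** *If $i$ is not spoiled in any of the $\kappa$ passes, then at all later times the cell of $p_i$ has mass at most $\kappa/(Jb)$.*

**Proof** First, $W_i$ ends up empty. Otherwise the passes found shields $z_1,\ldots,z_\kappa$, and we can pick $z_{\kappa+1}$ in the final $W_i$. For $a<a'$, the point $z_{a'}$ survived pass $a$, so
$$\|z_{a'}-z_a\|>\|z_{a'}-p_i\|\ge\|z_a-p_i\|.$$
The $\kappa+1$ vectors $z_a-p_i$ then satisfy (3), which is impossible.

Now take $x$ in the cell of $p_i$ at a later time. It lay in the initial $W_i$, so some pass removed it. No shield is as close to $x$ as $p_i$ is, since shields are more recent and win ties. Hence $\sigma_i(x)<\lambda_i$ in that pass; this includes the case of no shield, where $\lambda_i=\infty$. Each of the $\kappa$ sets $\{\sigma_i<\lambda_i\}$ has mass at most $1/(Jb)$. ■

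### 4.4. Certificates

A *certificate* is a finite family of labeled open balls, with rational centers and a common rational radius $\tau$, in which centers of different labels are more than $4\tau$ apart. Fix an enumeration of all certificates.

A certificate *covers* $x$ if $x$ lies in one of its balls of label $f(x)$. Its *error* is the mass of the uncovered points. It is *active* once each of its balls contains a queried point.

**Lemma 7**

*(a) For every $\epsilon>0$, there is a certificate of error less than $\epsilon$ whose balls all have positive mass.*

*(b) If an active certificate covers both $x$ and its nearest queried neighbor, then $T_n(x)=f(x)$.*

*(c) For an i.i.d. sequence from $\mu$, the following holds almost surely for all large $N$. For each of the first $N$ certificates, the uncovered fraction of the first $N$ points is within $N^{-1/3}$ of the error.*

### 4.5. The augmenter

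Let $q=\lceil1/\theta\rceil$. Fix an infinite set of *scheduled* times, with at most $g(n)/(\kappa+\theta+1)$ of them in $[1,n]$ for every $n$.

The augmenter works in epochs $e=1,2,\ldots$. Epoch $e$ begins with a *level* $\ell_e$ and with $r_e$ *random points* already queried, where $\ell_1=2$ and $r_1=0$. Writing $\ell=\ell_e$, set
$$u=\lfloor r_e/\ell^2\rfloor+1,\qquad b=qu,\qquad J=\ell^5.$$
The epoch consists of $\ell^4$ rounds, each with three steps.

1. Let the base strategy run, and also query at scheduled times, until $b$ points have been queried. These are the *batch points* of the round.
2. Shield this batch as in Section 4.3.
3. Query the next $u$ points. These are the new random points.

At the end of the epoch, examine the first $r_{e+1}$ certificates. If one of them is active and leaves at most a fraction $(\ell+1)^{-19}$ of the $r_{e+1}$ random points uncovered, set $\ell_{e+1}=\ell+1$. Otherwise set $\ell_{e+1}=\ell$. This test is the only use of labels.

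Call a point *watched* if it arrives during step 2 or 3, whether or not it is queried. The base strategy may go on querying during these steps, and we do not shield those queries. Every queried point is either a batch point or a watched point.

Steps 2 and 3 add at most $(\kappa+\theta)b$ queries, and they come after the $b$ batch points. Each batch point is a base query or a scheduled query. This gives the bound on $A_n$ in Theorem 3.

### 4.6. Consistency

The schedule ensures that every round ends. Whether $X_n$ is watched, and whether it is a random point, are decided before it is seen. So the watched points form an i.i.d. sequence from $\mu$, and so do the random points. We apply Lemma 7(c) to both sequences and Lemma 4 to the random points.

Since $r_{e+1}=r_e+\ell_e^4u$, we have for $e\ge2$
$$\ell_e\le e+1,\qquad r_e\ge4^e,\qquad \frac{r_e}{\ell_e^2}\le u\le\frac{2r_e}{\ell_e^2},\qquad \ell_e^2r_e\le r_{e+1}\le3\ell_e^2r_e.\tag{5}$$
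Apply Lemma 5 to each pass, conditionally on the past. The probability that its conclusion fails somewhere in epoch $e\geq 2$ is at most
$$\kappa(e+1)^4\exp\Big(-\frac{4^e}{4\Delta^2(e+1)^{27}}\Big),$$
which is summable. Hence, almost surely:

(E) In all but finitely many passes, at most $3b/J$ groups contain a spoiled index.

Also $\ell_e\to\infty$ almost surely. For if the level stayed at $\ell$ forever, Lemma 7(a) with $\epsilon=(\ell+1)^{-19}/2$ would give a certificate that eventually becomes active and, by Lemma 7(c), passes the test.

Below, constants in $O(\cdot)$ depend only on the norm and on $q$.

**Lemma 8** *Almost surely, the $\mu_0$-mass of misclassified points whose nearest queried neighbor is a watched point tends to zero.*

**Proof** Let $n$ lie in a late epoch $e$, and write $\ell=\ell_e$ and $r=r_e$. Consider the certificate that raised the level to $\ell$. It is active, and its index is at most $r$. By (5) it was tested on at least $4^{\ell-1}$ points, so by Lemma 7(c) its error is at most $2\ell^{-19}$.

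Let $N$ be the number of points watched up to the end of epoch $e$. Every round so far watches $O(\ell^{15})$ points per random point. Therefore
$$r\le N=O(\ell^{15}r_{e+1})=O(\ell^{17}r).$$
By Lemma 7(c), at most $3\ell^{-19}N=O(r/\ell^2)$ of these points are uncovered. By Lemma 4(b) with $t=\ell$, the queried ones among them have cells of total $\mu_0$-mass $O(1/\ell)$.

By Lemma 7(b), a misclassified point with a watched nearest neighbor either lies in one of these cells or is itself uncovered. The total is $O(1/\ell)$. ■

**Lemma 9** *Almost surely, the total $\mu_0$-mass of the cells of batch points tends to zero.*

**Proof** Keep the same notation, and note that $\ell_{e-1}\ge\ell/2$. By (5) and (E), each of the following sets has $O(r/\ell^2)$ members:

- the $qr_{e-1}$ batch points from before epoch $e-1$;
- the at most $b$ batch points of the current round;
- the spoiled batch points of epochs $e-1$ and $e$, since an epoch with parameters $\ell,b,J$ has at most $\ell^4\cdot3\kappa b/J\le3\kappa b$ of them.

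By Lemma 4(b) with $t=\ell$, their cells have total $\mu_0$-mass $O(1/\ell)$.

Every other batch point is unspoiled and belongs to a completed round of epoch $e-1$ or $e$. By Lemma 6, each such round contributes mass at most $\kappa/J$. The two epochs together contribute at most $\kappa/\ell_{e-1}+\kappa/\ell_e$. ■

Lemmas 8 and 9 give $\mu_0\{T_n\ne f\}\to0$ almost surely, which completes the proof of Theorem 3.

## 5. Distributions with a density

In Euclidean space, two shields on opposite sides of a point squeeze the nearby part of its cell into a thin slab. When $\mu$ has a density, this is enough.

**Theorem 10** *Consider 1-NN in Euclidean $\mathbb R^d$.*

*(a) No augmenter with overhead $c<2$ is consistent on the noiseless distributions with $\mu$ uniform on $[0,1]^d$.*

*(b) For any $\theta>0$ and nonnegative $g(n)\to\infty$, there is an augmenter with $A_n\le(2+\theta)M_n+g(n)$ for all $n$ that is strongly consistent on the noiseless distributions in which $\mu$ has a Lebesgue density.*

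### 5.1. The lower bound

Let $g$ be as in (1), and let $0<\delta\le3^{-d}$. At level $\ell\geq 1$, divide $[0,1]^d$ into $m_\ell$ cubes of side $w_\ell$. The *hub* of a cube is the concentric subcube occupying a fraction $\delta2^{-\ell}$ of it. Set $n_0=0$ and
$$n_\ell=n_{\ell-1}+\lceil\ell2^\ell m_\ell/\delta\rceil,$$
taking $m_\ell$ large enough that $g(n_\ell)+n_{\ell-1}\le m_\ell/\ell$. The base strategy is:

(S′) During $(n_{\ell-1},n_\ell]$, query the first point that falls in each level-$\ell$ hub.

A given hub is missed with probability at most $e^{-\ell}$. Moreover, under (1),
$$M_{n_\ell}\le(1+o(1))m_\ell,\qquad \mathbb EA_{n_\ell}\le(c+o(1))m_\ell.\tag{6}$$

Let $f$ be the indicator of the union of all hubs, which has volume at most $\delta$. Suppose that at time $n_\ell$ a level-$\ell$ cube contains its base query $p$ and at most one other queried point. The point $p$ is at distance at least $w_\ell/3$ from the other cubes, so almost surely its cell contains half of the open ball of radius $w_\ell/6$ about $p$. This half-ball is predicted 1. Its volume is $c_d/m_\ell$, where $c_d>0$ depends only on $d$.

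At most $(A_{n_\ell}+n_{\ell-1})/2$ cubes contain two or more other queried points. Thus by (6),
$$\mathbb ER_{n_\ell}\ge c_d(1-c/2)-\delta-o(1).$$
Taking $\delta<c_d(1-c/2)$ proves (a). ■

### 5.2. The upper bound

Use the augmenter of Section 4.5 with a different step 2. Fix a unit vector $v$. In a round that will bring the number of random points to $s$, put $h=s^{-1/d}$. Run two passes, one for each sign, with scores
$$\sigma_i(z)=\max\left\{\frac{\|z-p_i\|}{h},\ \Big\|\frac{z-p_i}{\|z-p_i\|}\mp v\Big\|\right\}.$$
The score is reset to $\infty$ if it exceeds 1 or if $z=p_i$. Group the batch points by the cubes of a grid of side $h$, so that Lemma 5 applies with $\Delta=3^d$.

The query bound now has 2 in place of $\kappa$. The proofs of (5), (E), $\ell_e\to\infty$ and Lemma 8 are unchanged. It remains to prove Lemma 9 for this variant.

Let $\varphi$ be the density. By the Lebesgue differentiation theorem, $\mu$-almost every $x$ is *regular*, meaning that $\varphi(x)>0$ and $\rho^{-d}\int_{B(x,\rho)}|\varphi-\varphi(x)|\to0$ as $\rho\to0$. Fix a sample path on which all the almost sure statements hold, an integer $t\ge2$, and $0<\alpha<1$.

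At time $n$, let $r$ be the number of random points from completed rounds. Call a completed round *recent* if $s>r/t^2$. For such rounds,
$$1/r\le h^d\le t^2/r.$$
As $n\to\infty$, the levels of recent rounds tend uniformly to infinity, and (E) applies to all their passes. There are at most $qr/t^2+o(r)$ batch points outside recent rounds. By Lemma 4(b), their cells have mass $O(1/t)$ for large $n$.

At a regular point, $r^{1/d}\rho_{t/r}(x)$ has a finite limit. So by Lemma 4(a), there is $D=D(t,\mu)$ such that, for large $n$, all $x$ outside a set of mass $3/t$ have a queried point within $Dr^{-1/d}$. It therefore suffices to consider the *clipped cells* of recent batch points, obtained by intersecting the cell of $p_i$ with $B(p_i,Dh)$. There are three cases.

*Case 1: $p_i$ is spoiled in some pass.* By (E), each recent round has at most $6b/J$ grid cubes containing such points, for a total of $o(r)$ cubes. The clipped cells from one cube lie in a set of volume at most $(2D+1)^dt^2/r$. So their total volume tends to zero, and by absolute continuity so does their mass.

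*Case 2: $p_i$ is unspoiled, and $\lambda_i>\alpha$ in some pass.* If the round has level $\ell$, then (5) gives $Jb\ge\ell s/3$. Hence
$$\mu\{\sigma_i\le\alpha\}\le\frac1{Jb}\le\frac{3h^d}{\ell}=o(h^d).$$
On the other hand, $\{\sigma_i\le\alpha\}$ has volume $c_\alpha h^d$ for some $c_\alpha>0$, and it lies within $(D+1)h$ of any $x$ in the clipped cell. For a fixed regular $x$, such sets have mass $(\varphi(x)c_\alpha+o(1))h^d$. So each regular $x$ belongs to a clipped cell of this kind for only finitely many $n$. By dominated convergence, the mass of these cells tends to zero.

*Case 3: $p_i$ is unspoiled, and $\lambda_i\le\alpha$ in both passes.* Then $p_i$ has two shields within distance $\alpha h$, in unit directions $y_\pm$ with $\|y_\pm\mp v\|\le\alpha$. Any $x$ in the clipped cell satisfies $\langle x-p_i,y_\pm\rangle\le\alpha h/2$, and therefore
$$|\langle x-p_i,v\rangle|\le\alpha(D+1/2)h.$$
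The clipped cell thus has volume at most $\alpha(2D+1)^dh^d$. There are at most $qr$ such cells, so their total volume is at most $\alpha(2D+1)^dqt^2$.

Let $n\to\infty$, then $\alpha\to0$ using absolute continuity, and finally $t\to\infty$. This proves Lemma 9 for the variant, and hence (b). ■

## 6. Augmenters that ignore labels

The augmenters above use labels only to decide when to raise the level. We now show that some use of labels is unavoidable.

**Theorem 11** *Consider 1-NN under any norm on $\mathbb R^d$.*

*(a) No label-blind augmenter with finite overhead is consistent on the noiseless distributions with $\mu$ uniform on $[0,1]^d$.*

*(b) Let $\omega$ be a nondecreasing, unbounded function with positive integer values, and let $g(n)\to\infty$ be nonnegative. There is a label-blind augmenter with $A_n\le\omega(M_n)M_n+g(n)$ for all $n$ that is strongly consistent on all noiseless distributions.*

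**Proof** (a) Suppose such an augmenter exists, and run it with base strategy (S′). The law of $Q_n$ then does not depend on $f$.

Choose $a_0>0$ so that $B(0,a_0)\subset(-1/2,1/2)^d$. For $a\le a_0$, let $U_\ell(a)$ be the union of the balls of radius $aw_\ell$ about the centers of the level-$\ell$ cubes. Its volume is $Va^d$, where $V$ is the volume of the unit ball. Let $\psi_\ell(a)$ be the expected mass of points whose nearest neighbor in $Q_{n_\ell}$ lies in $U_\ell(a)$, and put $\psi(a)=\limsup_\ell\psi_\ell(a)$.

We claim that $\psi(a)\to0$ as $a\to0$. If not, then by monotonicity there is $\epsilon>0$ with $\psi(a)>2\epsilon$ for all $a$. Choose radii $a'_i$ with $\sum_iV(a'_i)^d\le\epsilon$, and levels $\ell_1<\ell_2<\cdots$ with $\psi_{\ell_i}(a'_i)>2\epsilon$. If $f$ is the indicator of $\bigcup_iU_{\ell_i}(a'_i)$, then $\mathbb ER_{n_{\ell_i}}\ge\epsilon$ for all $i$. This contradicts consistency.

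We can therefore choose $a_1,a_2,\ldots>0$ with
$$a_{i+1}<a_i/3,\qquad\psi(a_{i+1})<\tfrac12V(a_i/3)^d.$$
Let the $i$th *shell* of a cube consist of the points whose distance from its center is in $(a_{i+1}w_\ell,a_iw_\ell]$. Suppose this shell has no queried point, but the ball it surrounds has one. Then every point within $a_iw_\ell/3$ of the center has its nearest neighbor in $U_\ell(a_{i+1})$. So for large $\ell$, the expected fraction of cubes in this situation at time $n_\ell$ is below $1/2$.

For large $\ell$ the surrounded ball contains the hub, and so has a queried point with probability at least $1-e^{-\ell}$. Hence for each fixed $i$ and all large $\ell$, the $i$th shells contain at least $m_\ell/3$ queried points in expectation. The shells are disjoint, so $\mathbb E|Q_{n_\ell}|/m_\ell\to\infty$. This contradicts (6).

(b) Fix infinitely many scheduled times, with at most $g(n)$ of them in $[1,n]$. Call a time *forced* if it is scheduled, or if it is one of the $\omega(i)$ steps following the $i$th trigger. Here a *trigger* is a base query at an unforced time. Query at all forced times. This respects the stated budget, and the forced points are i.i.d. from $\mu$.

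Suppose there are $m$ triggers and $r$ forced points by time $n$. Then $r\to\infty$ and $r\ge\omega(1)+\cdots+\omega(m-1)$, so $m=o(r)$. Take a certificate of error less than $\epsilon$ from Lemma 7(a). Almost surely, it is eventually active and leaves at most $2\epsilon r$ forced points uncovered. By Lemmas 7(b) and 4(b), for every fixed integer $t\geq 1$,
$$\limsup_nR_n\le\epsilon+2/t+2\gamma t\epsilon.$$
Let $\epsilon\to0$ along a sequence, and then $t\to\infty$. ■

## Appendix A. Proof details

We use the bounded differences inequality (McDiarmid, 1989). If a function of $N$ independent variables changes by at most $L$ when one variable is changed, then it exceeds its mean by $\epsilon$ or more with probability at most $\exp(-2\epsilon^2/(NL^2))$.

**Proof of Lemma 4** The function $\rho_a$ is 1-Lipschitz. The closed ball of radius $\rho_a(x)$ about $x$ has mass at least $a$, and the open ball has mass at most $a$. We first show that for every $p$,
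$$\mu_0\{x:\|x-p\|\le\rho_a(x)\}\le\gamma a.\tag{7}$$
Remove the $\mu_0$-null point $p$ from this set, and split the rest into $\gamma$ parts according to the direction of $x-p$. Suppose $x,x'$ are in the same part $S$ and $\|x'-p\|\le\|x-p\|$. By (2),
$$\|x-x'\|<\|x-p\|\le\rho_a(x).$$
So $\mu(S\cap B(p,\|x-p\|))\le a$ for every $x\in S$. Letting $\|x-p\|$ increase to its supremum over $S$, or taking a maximizer if there is one, gives $\mu(S)\le a$. This proves (7).

The mass in part (a) has expectation at most $(1-t/r)^r\le1/t$. By (7), changing one $Z_i$ changes it by at most $\gamma t/r$. It therefore exceeds $2/t$ with probability at most
$$\exp\big(-2r/(\gamma^2t^4)\big)\le\exp\big(-2r^{1/5}/\gamma^2\big).$$
This is summable over the pairs $(r,t)$, and (a) follows from the Borel–Cantelli lemma.

Outside the set in (a), a point $x$ in the cell of $p$ satisfies $\|x-p\|\le\rho_{t/r}(x)$. Applying (7) to each of the $s$ points gives (b). ■

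**Proof of Lemma 5** Fix $i$. The expectation of $\mu\{\sigma_i<\lambda_i\}$ is the probability that a fresh point has a strictly smaller score than $J^2b$ others. By symmetry, this is at most $1/(J^2b)$. By Markov's inequality, the mass exceeds $1/(Jb)$ with probability at most $1/J$.

If $\lambda_i<\infty$ and no shield is found, then the least score of the whole pass is attained only in its first step. By symmetry, this has probability at most $J^2b/(J^2b+J^3b)\le1/J$.

So the expected number of groups containing a spoiled index is at most $2b/J$. This number depends on at most $2J^3b$ independent points. Replacing one point affects only the groups in which the old or the new point has a finite score, so it changes the number by at most $2\Delta$. Bounded differences with $\epsilon=b/J$ gives the claim. ■

**Proof of Lemma 7** (a) By inner regularity, there are compact sets $K_y\subset f^{-1}(y)\cap\operatorname{supp}\mu$, for $y=0,1$, with $\mu(K_0\cup K_1)>1-\epsilon$. Choose a rational $\tau>0$ with $6\tau$ less than the distance between them; any $\tau$ will do if one is empty. Cover each $K_y$ by finitely many open balls of radius $\tau$ that have rational centers and meet $K_y$, and label these balls $y$. Centers of different labels are more than $4\tau$ apart. Each ball meets the support, and so has positive mass.

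(b) The ball covering $x$ contains a queried point, so the nearest neighbor $z$ of $x$ is within $2\tau$ of it. The centers of the balls covering $x$ and $z$ are then less than $4\tau$ apart. So these balls have the same label, and $f(z)=f(x)$.

(c) By Hoeffding's inequality and a union bound, the statement fails at a given $N$ with probability at most $2N\exp(-2N^{1/3})$. This is summable. ■
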